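# Multi-Stream Change Detection When Entire Streams Are Private

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private detectors for multiple data streams usually hide a single observation. When each stream belongs to one person or device, the object to hide is the whole stream. We determine the detection delay under this stronger form of $\varepsilon$-differential privacy. If $m$ of $K$ streams change and the average run length to false alarm is at least $\gamma$, the optimal Pollak delay lies between $\frac12\gamma e^{-m\varepsilon/2}$ and $32\gamma e^{-m\varepsilon/2}$ plus a polylogarithmic term. Quick detection therefore becomes possible at a sharp threshold of $2\varepsilon^{-1}\log\gamma$ affected streams. The upper bound is attained by a new procedure, DP-VOTE-CUSUM, tuned to $m$. A version that does not know $m$ loses a factor $O(1+m\varepsilon)$ and has the same threshold. We also solve the two readings of Lorden's criterion for randomized rules. Their optimal delays are of order $\gamma/(1+m\varepsilon)$ and exactly $1+(\gamma-1)e^{-m\varepsilon}$. Criteria that agree to first order in the classical theory are thus exponentially far apart.

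## I. Introduction

A sequential change detector watches incoming data and should raise an alarm soon after their distribution shifts, but rarely before. In networks of consumer devices or medical sensors, the data arrive as many parallel streams, and the time of a public alarm can reveal something about their owners.

Zhang, Xie and Zhang [1] proposed DP-SUM-CUSUM for this setting. Its alarm time is differentially private with respect to one observation of one stream, and its delay is logarithmic in the average run length $\gamma$. In their motivating example, however, each stream is the traffic of one device. Whether that device was compromised is a property of many observations, which the guarantee does not cover. This raises a question: *how quickly can a change be detected if the alarm must hide the entire history of every stream?*

We answer it under three delay criteria, all defined in Section II. For $m$ affected streams, the optimal delays are as follows, up to additive polylogarithmic terms in the first two rows.

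| Criterion | Optimal delay |
|---|---|
| Pollak: given no earlier alarm | $\Theta(\gamma e^{-m\varepsilon/2})$ |
| Lorden: given no earlier alarm and the worst past | $\Theta(\gamma/(1+m\varepsilon))$ |
| Lorden as in [1]: given the worst past only | $1+(\gamma-1)e^{-m\varepsilon}$ |

The constants in $\Theta(\cdot)$ are universal. In particular, they do not depend on $K$ or on the distributions. The first row is the main result. Its lower bound improves on the direct group-privacy bound $\gamma e^{-m\varepsilon}$ by halving the exponent. Its upper bound uses a new private stopping rule.

Section II gives the model. Section III describes the procedure and proves the upper and lower bounds. Section IV evaluates the bounds in the settings of [1], and Section V lists what remains open.

### A. Related Work

Change detection with observation-level privacy is studied in [2], [3] for one stream and in [1] for several. Exact rates for the corresponding testing problem are given in [4], and local privacy is treated in [5]. The distinction between event-level and user-level privacy for streams goes back to [6]; see [7] for user-level continual mean estimation. We know of no earlier bounds on the tradeoff between delay and run length under user-level central privacy.

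Several ingredients are borrowed. Combining one-shot local CUSUM alarms is standard in decentralized detection [8]. Private threshold monitoring is the purpose of the sparse vector technique [9]. For monotone queries, that technique can split its budget evenly between threshold and query [10], and the same split produces the exponent $\varepsilon/2$ in our upper bound. The new parts of the construction are a correction that removes the remaining factor of order $m\varepsilon$, and its privacy analysis. Our lower bound is a weighted form of the packing argument [11]. Lower bounds on the additive error of private threshold monitors, under approximate privacy, appear in [12].

The delay criteria are due to Lorden [13] and Pollak [14], and they agree to first order in the classical problem [15]. The fact that an average run length constraint can be uninformative is discussed in [16], [17]. Theorem 6 gives another instance.

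## II. Problem Setup and Preliminaries

There are $K$ independent streams $\{X_t^k\}_{t\ge1}$ of independent observations. Stream $k$ initially has density $f_{0,k}$. After an unknown time $\tau\ge0$, each stream in an unknown set $A$ of size $m\ge1$ switches to density $f_{1,k}$. The two densities are known, distinct and mutually absolutely continuous. We write $\mathbf P_\tau^A$ for this law, $\mathbf P_\infty$ for the law with no change, and $\mathcal F_t$ for the $\sigma$-field of the data up to time $t$.

A procedure is a randomized stopping time $T\in\mathbb N\cup\{\infty\}$, so that $\mathbf P(T\le t\mid\mathbf x)$ depends on the data array $\mathbf x$ only through time $t$. Only $T$ is released.

**Definition 1 (Stream neighbors).** Two data arrays are neighbors if they agree outside a single stream.

**Definition 2 (Stream-level $\varepsilon$-DP).** A procedure $T$ is stream-level $\varepsilon$-DP if
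$$\mathbf P(T\in E\mid\mathbf x)\le e^\varepsilon\,\mathbf P(T\in E\mid\mathbf x')$$
for all neighbors $\mathbf x,\mathbf x'$ and all $E\subseteq\mathbb N\cup\{\infty\}$.

Fix $\gamma\ge2$. Let $\mathcal C$ be the class of stream-level $\varepsilon$-DP procedures whose average run length (ARL) satisfies $\mathbf E_\infty T\ge\gamma$. We use three measures of delay:
$$
\begin{aligned}
\mathrm{CADD}^A(T)&=\sup_\tau\ \mathbf E_\tau^A[T-\tau\mid T>\tau],\\
\mathrm{LADD}^A(T)&=\sup_\tau\ \operatorname{ess\,sup}\ \frac{\mathbf E_\tau^A[(T-\tau)^+\mid\mathcal F_\tau]}{\mathbf P_\tau^A(T>\tau\mid\mathcal F_\tau)},\\
\mathrm{WADD}^A(T)&=\sup_\tau\ \operatorname{ess\,sup}\ \mathbf E_\tau^A[(T-\tau)^+\mid\mathcal F_\tau].
\end{aligned}
$$
Ratios $0/0$ are read as $0$. The first measure is Pollak's, and the third is the one used in [1], [2]. For nonrandomized rules, the second and third both equal Lorden's criterion.

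**Lemma 1 (Group privacy).** If $T$ is stream-level $\varepsilon$-DP and $\psi\ge0$, then $\mathbf E_\sigma^A\psi(T)\le e^{m\varepsilon}\,\mathbf E_\tau^A\psi(T)$ for all $\sigma,\tau\in\{0,1,\dots,\infty\}$.

*Proof.* Couple the two laws so that the streams outside $A$ coincide, and apply Definition 2 $m$ times. ∎

Our procedures see each stream only through one local alarm. Let $\ell_k=\log(f_{1,k}/f_{0,k})$, and let $S_t^k=\max\{0,S_{t-1}^k+\ell_k(X_t^k)\}$, with $S_0^k=0$, be the CUSUM statistic. For an integer $N\ge2$, put
$$
b=\log(KN^2),\qquad J=\min_k\Big(-\log\int\sqrt{f_{0,k}f_{1,k}}\Big)>0,\qquad n_0=\Big\lceil\frac{3b}{2J}\Big\rceil .
$$
Stream $k$ *votes* at time $\nu_k=\inf\{t:S_t^k\ge b\}$. Replacing a stream changes only its own vote, so $\ell_k$ need not be bounded.

**Lemma 2 (Local votes).** We have $\mathbf P_\infty(\min_k\nu_k\le N)\le1/N$. Moreover, for every $\tau$ and $A$,
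$$\mathbf P_\tau^A\Big(\max_{k\in A}\nu_k>\tau+n_0\ \Big|\ \mathcal F_\tau\Big)\le1/N .$$

*Proof.* If $\nu_k\le N$, then a likelihood-ratio martingale started at one of the first $N$ times reaches $e^b$. Ville's inequality and a union bound give probability at most $KNe^{-b}=1/N$.

For the second claim, $\nu_k>\tau+n_0$ implies $\sum_{t=\tau+1}^{\tau+n_0}\ell_k(X_t^k)<b$. By Markov's inequality applied to $\exp(-\frac12\sum\ell_k)$, this has conditional probability at most $e^{b/2-n_0J}\le e^{-b}$. Sum over $k\in A$. ∎

## III. Proposed Method: DP-VOTE-CUSUM

### A. The Procedure and Its Guarantees

The procedure counts votes in sliding windows, and each window adds to the hazard of raising the alarm. Set
$$\Gamma=\lceil2\gamma\rceil,\qquad N=2\Gamma,\qquad n=\lceil8\log\Gamma\rceil\,n_0 .$$
Thus $n=O(\log\gamma\cdot\log(K\gamma))$, with a constant depending only on $J$. We assume $n<\Gamma$, since otherwise the constant rule $T=\Gamma$ already has delay at most $n$.

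There are two versions.

- The *tuned* version takes a parameter $m_0\le K$ and retains only the $m_0$ earliest votes. It uses $L=\min\{m_0\varepsilon/2,\ \log(\Gamma/n)\}$ and gives each vote weight $\alpha=L/m_0$.
- The *adaptive* version retains all votes and gives each weight $\alpha=\varepsilon/2$.

For an integer $s\ge1$, let $z_s$ be the total weight of retained votes in the window $(s-n,s]$. A window of weight $z$ and relative age $a\in(0,1]$ has cumulative hazard
$$
g(z,a)=\log\big(1+a(e^z-1)\big)+\tfrac14\varphi(v),\qquad v=z+\log\frac{\min\{a,\ e^{-L}/a\}}{4}. \tag{1}
$$
Here $\varphi(v)=v-1+e^{-v}$ for $v>0$ and $\varphi(v)=0$ otherwise, and $g(z,0)=0$. The adaptive version omits the term $\frac14\varphi(v)$. For real $t\in[0,\Gamma]$, define
$$
B(t)=\frac t\Gamma+\frac1n\sum_{1\le s<t}g\Big(z_s,\frac{t-s}\Gamma\Big). \tag{2}
$$

> **Algorithm 1: DP-VOTE-CUSUM**
>
> **Input:** $\gamma$, $\varepsilon$ and, for the tuned version, $m_0$.
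> 1. Draw $\xi\sim\mathrm{Exp}(1)$.
> 2. At each time $t=1,2,\dots$, update the local CUSUMs, record the retained votes, and compute $z_t$ and $B(t)$.
> 3. Stop as soon as $B(t)\ge\xi$ or $t=\Gamma$.
>
> **Output:** the stopping time $T=t$.

The first term of (1) alone gives the survival function $1/(1+a(e^z-1))$. Its integral over $a$ is $z/(e^z-1)$, which exceeds the target $e^{-z}$ by a factor of about $z$. The second term removes this factor but makes the survival probability more sensitive to a vote. The extra sensitivity is affordable because the correction acts only when one window holds most of the votes. The remaining votes are then too few to move the hazard much.

The next lemma makes this precise. Let $h=\partial_a g$, taken from the right. Call $(z,a)$ *active* if $v>0$. In the adaptive version, no pair is active.

**Lemma 3 (Hazard bounds).** Let $a\in(0,1]$ and $z\ge0$, with $z\le L$ in the tuned version. Statements about $\partial_z h$ exclude the point $v=0$.

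(i) If $(z,a)$ is not active, then
$$0\le h\le\min\{e^z-1,\ 1/a\},\qquad 0\le\partial_zh\le\min\{e^z,\ 1+h\},\qquad 0\le\partial_zg\le1 .$$

(ii) If $(z,a)$ is active and $w=e^{-v}\in(0,1)$, then
$$z>\frac L2,\qquad a\ge\frac{4n}\Gamma,\qquad e^{L-z}\le\frac w{4a},$$
and
$$\frac3{4a}\le h\le\frac5{4a},\qquad|\partial_zh|\le\frac w{2a},\qquad0\le\partial_zg\le1+\frac{1-w}4 .$$

*Proof.* Write $r=e^z$ and $R=1+a(r-1)$, so that $R\ge\max\{1,ar\}$. The first term of (1) contributes $(r-1)/R$ to $h$, $r/R^2$ to $\partial_zh$, and $ar/R$ to $\partial_zg$. Since $1+(r-1)/R\ge r/R$, part (i) follows.

In case (ii), the definition of $v$ gives
$$ar\ge4/w\qquad\text{and}\qquad re^{-L}/a\ge4/w .$$
The product of these inequalities gives $z>L/2$. The first gives $a\ge4e^{-L}\ge4n/\Gamma$, and the second is the stated bound on $e^{L-z}$.

Since $\varphi'(v)=1-w$ and $\varphi''(v)=w$, the correction contributes $\pm(1-w)/(4a)$ to $h$, $\pm w/(4a)$ to $\partial_zh$, and $(1-w)/4$ to $\partial_zg$. The remaining bounds follow from
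$$\frac{a(r-1)}R=1-\frac1R\in\Big[1-\frac w4,\ 1\Big],\qquad \frac r{R^2}\le\frac1{a^2r}\le\frac w{4a}. \qquad∎$$

In particular $h\ge0$, so $B$ is continuous and strictly increasing. Hence $T=\lceil\tilde T\rceil$, where $\tilde T=\min\{\Gamma,\ \inf\{t:B(t)\ge\xi\}\}$ is a continuous-time alarm. Given the data, $\tilde T$ has an atom $e^{-B(\Gamma)}$ at $\Gamma$ and density $H(t)e^{-B(t)}/\Gamma$ on $(0,\Gamma)$, where
$$H(t)=1+\frac1n\sum_{1\le s<t}h\Big(z_s,\frac{t-s}\Gamma\Big).$$

**Theorem 1 (Stream-level $\varepsilon$-DP).** Both versions of DP-VOTE-CUSUM are stream-level $\varepsilon$-DP.

*Proof.* Let $\mu$ and $\mu'$ be the counting measures of the retained finite vote times for two neighboring arrays. Changing one element of a multiset changes its $m_0$ smallest elements by at most one substitution. So in both versions, $\mu'$ arises from $\mu$ by removing at most one atom and adding at most one.

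Compute the weights $z_s$ from $(1-\theta)\mu+\theta\mu'$ for $\theta\in[0,1]$. In the tuned version, the total weight remains at most $L$. Fix $t$, and let a dot denote $\alpha^{-1}\,d/d\theta$. Both $H$ and $B$ are continuous and piecewise smooth in $\theta$. We will show that, away from finitely many $\theta$,
$$\dot H/H-\dot B\le2\qquad\text{and}\qquad-\dot B\le2. \tag{3}$$
Integrating (3) over $\theta$ shows that the density and the atom of $\tilde T$ each grow by a factor of at most $e^{2\alpha}\le e^\varepsilon$. This proves the theorem, because $T$ is a function of $\tilde T$.

*Step 1: Grids.* Split the windows into $n$ grids according to $s\bmod n$. Let $G_j$ be the sum of $g$ over grid $j$, and let $H_j$ be $1$ plus the sum of $h$ over grid $j$. Then
$$H=\frac1n\sum_jH_j,\qquad B=\frac t\Gamma+\frac1n\sum_jG_j .$$
The windows of one grid are disjoint. So in each grid at most one window has $\dot z=1$, at most one has $\dot z=-1$, and the rest have $\dot z=0$. Also, each grid has at most one active window, since an active window has weight above $L/2$.

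If grid $j$ has no active window, Lemma 3(i) gives
$$\dot H_j\le H_j,\qquad-\dot G_j\le1. \tag{4}$$

*Step 2: An active window bounds the total hazard.* Suppose that some window is active, with weight $z$ and age $a$. We claim that $H\le3/a$.

Fix any grid $i$. At most two of its windows meet the active one. One has age at least $a$, and the other has age at least $a-n/\Gamma\ge3a/4$. At most one of the two is active, so by Lemma 3 they contribute at most
$$\frac1a+\frac4{3a}+\frac14\cdot\frac4{3a}=\frac8{3a}$$
to $H_i$. The other windows of grid $i$ have total weight at most $L-z<L/2$, so they are inactive. Together with the constant $1$, they contribute at most
$$1+\sum(e^{z_s}-1)\le\prod e^{z_s}\le e^{L-z}\le\frac1{4a}.$$
Hence $H_i\le35/(12a)$ for every $i$, which proves the claim.

*Step 3: Grids with an active window.* Let grid $j$ have an active window with parameters $z$, $a$ and $w_j$. Every other window of this grid has $0\le\partial_zh\le e^{L-z}\le w_j/(4a)$. Therefore
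$$\dot H_j\le\frac{w_j}{2a}+\frac{w_j}{4a}=\frac{3w_j}{4a},\qquad\text{while}\qquad H_j\ge\frac3{4a}.$$
Combining this with Step 2 and Lemma 3(ii),
$$\dot H_j\le H_j-\frac{3(1-w_j)}{4a}\le H_j-\frac{1-w_j}4H,\qquad-\dot G_j\le1+\frac{1-w_j}4. \tag{5}$$

*Step 4: Averaging.* Set $w_j=1$ for grids with no active window. By (4), the outer inequalities in (5) then hold for every $j$. Let $\delta=\frac1{4n}\sum_j(1-w_j)\le\frac14$. Averaging over $j$ gives $\dot H/H\le1-\delta$ and $-\dot B\le1+\delta$, and (3) follows. ∎

We next bound the false-alarm rate and the delay.

**Theorem 2 (ARL of DP-VOTE-CUSUM).** Both versions satisfy $\mathbf E_\infty T\ge\gamma$. Moreover, $\mathbf P_\infty(T\le t)\le(t+\frac12)/\Gamma$ for all integers $t<\Gamma$.

*Proof.* By Lemma 2, with probability at least $1-1/N\ge7/8$ no stream votes by time $\Gamma$. On this event $B(t)=t/\Gamma$. This gives the second claim, and also $\mathbf E_\infty T\ge\frac78(1-e^{-1})\Gamma\ge\gamma$. ∎

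**Theorem 3 (Delay of DP-VOTE-CUSUM).** For every $A$ with $m\ge m_0$, the tuned version satisfies
$$\mathrm{CADD}^A(T)\le32\,\gamma e^{-m_0\varepsilon/2}+18n. \tag{6}$$
For every nonempty $A$, the adaptive version satisfies
$$\mathrm{CADD}^A(T)\le\tfrac65(2+m\varepsilon)\,\gamma e^{-m\varepsilon/2}+2n. \tag{7}$$

*Proof.* Let $\zeta=L$ in the tuned version and $\zeta=\min\{m\varepsilon/2,\log\Gamma\}$ in the adaptive version. Put $I=\int_0^1e^{-g(\zeta,a)}\,da$. We first show that
$$\mathrm{CADD}^A(T)\le e^{1/8}\,\Gamma I+n+3. \tag{8}$$

Fix $\tau<\Gamma$, since $T\le\Gamma$ always. Let $F$ be the event that no stream votes by time $\tau$. Let $F'$ be the event that every stream in $A$ has voted by time $\tau+n_0$. Lemma 2 gives $\mathbf P_\tau^A(F)\ge1-1/N$ and $\mathbf P_\tau^A(F'\mid F)\ge1-1/N$. Also,
$$\mathbf P_\tau^A(T>\tau)\ge e^{-\tau/\Gamma}\,\mathbf P_\tau^A(F).$$

On $F\cap F'$, every window with $\tau+n_0\le s\le\tau+n$ has weight at least $\zeta$. Let $\tau+n\le t\le\Gamma$ and $a=(t-\tau-n)/\Gamma$. Since $g$ is nonnegative and nondecreasing in both arguments,
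$$B(t)\ge\frac\tau\Gamma+\Big(1-\frac{n_0}n\Big)g(\zeta,a)\ge\frac\tau\Gamma+g(\zeta,a)-\frac18 .$$
The last step uses $g(\zeta,a)\le g(\zeta,1)=\zeta\le\log\Gamma$.

Given the data, the mean of $(\tilde T-\tau)^+$ is $\int_\tau^\Gamma e^{-B(t)}dt$. This is at most $e^{-\tau/\Gamma}(n+e^{1/8}\Gamma I)$ on $F\cap F'$, and at most $e^{-\tau/\Gamma}\Gamma$ always. Dividing by $\mathbf P_\tau^A(T>\tau)$ and using $T\le\tilde T+1$ gives
$$\mathbf E_\tau^A[T-\tau\mid T>\tau]\le1+n+e^{1/8}\Gamma I+\frac\Gamma N+\frac\Gamma{N-1},$$
which implies (8).

For the tuned version, the range $a\le e^{-L}$ contributes at most $e^{-L}$ to $I$. On the rest, substitute $a=e^{-y}$ with $0\le y\le L$. Then $v=\min\{y,L-y\}-\log4$ and $1+a(e^L-1)\ge ae^L$. Since $\varphi(v)\ge(v-1)^+$,
$$I\le e^{-L}\Big(1+2\int_0^\infty e^{-(y-1-\log4)^+/4}\,dy\Big)=(11+2\log4)\,e^{-L}.$$
Thus $e^{1/8}\Gamma I\le16\Gamma e^{-L}$. Now $\Gamma e^{-L}=\max\{\Gamma e^{-m_0\varepsilon/2},n\}\le2\gamma e^{-m_0\varepsilon/2}+n$ and $n\ge3$, which gives (6).

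For the adaptive version, $I=\zeta/(e^\zeta-1)\le(1+\zeta)e^{-\zeta}$. Hence
$$\Gamma I\le(2+m\varepsilon)\gamma e^{-m\varepsilon/2}+2+\log\Gamma .$$
Since $n\ge8\log\Gamma$ and $\Gamma\ge4$, (7) follows from (8). ∎

### B. Optimality

A fast detector must be able to stop soon after any time $\tau$ at which the change might occur. By privacy, it then also stops soon after $\tau$ with some probability when the change occurred long before. These late alarms add to its delay. The next proof sums this effect over $\tau$.

**Theorem 4 (Lower bound).** For every $T\in\mathcal C$ and every set $A$ of size $m$, even if the procedure knows $A$,
$$\mathrm{CADD}^A(T)\ge\tfrac12\,\gamma e^{-m\varepsilon/2}.$$

*Proof.* Let $D=\mathrm{CADD}^A(T)$, which we may assume finite. Set $\psi(u)=(2D-u)^+$ for $u\ge1$ and $\psi(u)=0$ for $u\le0$. For every $\tau\ge0$,
$$\mathbf E_\tau^A\psi(T-\tau)\ge\mathbf E_\tau^A\big[(2D-(T-\tau))\,\mathbf 1\{T>\tau\}\big]\ge D\,\mathbf P_\infty(T>\tau).$$
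By Lemma 1,
$$e^{m\varepsilon}\,\mathbf E_0^A\psi(T-\tau)\ge D\,\mathbf P_\infty(T>\tau).$$
Multiply by $\tau+1$ and sum over $\tau\ge0$. On the left, only $\tau<T$ contributes, so
$$\sum_\tau(\tau+1)\psi(T-\tau)\le T\sum_{u\ge1}\psi(u)\le2D^2T,$$
and $\mathbf E_0^AT\le D$. On the right,
$$\sum_\tau(\tau+1)\,\mathbf P_\infty(T>\tau)=\tfrac12\mathbf E_\infty[T(T+1)]\ge\tfrac12\gamma^2 .$$
Hence $2e^{m\varepsilon}D^3\ge D\gamma^2/2$. ∎

Combining Theorems 1–4 gives the main result.

**Corollary 1 (Optimal delay and threshold).** Let $D^*=\inf_{T\in\mathcal C}\max_{|A|\ge m}\mathrm{CADD}^A(T)$. For all $\varepsilon>0$, $\gamma\ge2$ and $1\le m\le K$,
$$\tfrac12\,\gamma e^{-m\varepsilon/2}\ \le\ D^*\ \le\ 32\,\gamma e^{-m\varepsilon/2}+18n .$$
Suppose that $\gamma\to\infty$, $J$ stays bounded away from zero, $\log K\le\gamma^{o(1)}$, and $m\varepsilon/\log\gamma\to\beta\in[0,\infty)$. Then
$$\frac{\log D^*}{\log\gamma}\longrightarrow\Big(1-\frac\beta2\Big)^+,$$
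and the adaptive version attains this exponent without knowing $m$.

So for fixed $K$ the delay is linear in $\gamma$, however different the two distributions are. It drops to $\gamma^{o(1)}$ exactly when the number of affected streams reaches $(2-o(1))\,\varepsilon^{-1}\log\gamma$.

### C. The Worst-Case Criteria

We now turn to the two readings of Lorden's criterion. In this subsection $c(t)=\#\{k:\nu_k\le t\}$, and each proof chooses its own $N$.

**Theorem 5 (Optimal LADD).** Every $T\in\mathcal C$ satisfies
$$\mathrm{LADD}^A(T)\ge\frac\gamma{1+m\varepsilon}.$$
Conversely, for each $\eta\in(0,1]$ there is a single $T\in\mathcal C$ such that, for all nonempty $A$,
$$\mathrm{LADD}^A(T)\le\frac{(1+\eta)(\gamma+1)}{\log(1+\eta e^{m\varepsilon})}+n_0+2,\qquad n_0=O(\log(K\gamma)).$$

Taking $\eta=1$ makes the first term at most $4(\gamma+1)/(1+m\varepsilon)$ for all $m$ at once. Taking $\eta=1/(m\varepsilon)$ shows that the constant in the lower bound is sharp when first $\gamma\to\infty$ and then $m\varepsilon\to\infty$.

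*Proof.* Let $D=\mathrm{LADD}^A(T)<\infty$. The conditional expectations in the definition of LADD are the same functions of the past under $\mathbf P_0^A$ as under $\mathbf P_\tau^A$. The two laws are also equivalent on $\mathcal F_\tau$. Hence $V(t)=\mathbf E_0^A(T-t)^+$ satisfies $V(\tau)\le D\,\mathbf P_0^A(T>\tau)$ at every integer $\tau\ge0$.

For almost every real $t\ge0$, it follows that
$$V(t)\le V(\lfloor t\rfloor)\le D\,\mathbf P_0^A(T>t)=-DV'(t).$$
Thus $V(t)\le De^{-t/D}$. By Lemma 1,
$$\gamma\le t+\mathbf E_\infty(T-t)^+\le t+De^{m\varepsilon-t/D}.$$
Taking $t=m\varepsilon D$ proves the lower bound.

For the upper bound, put $\Gamma'=(1+\eta)(\gamma+1)$, $N=\lceil\Gamma'\rceil$ and $\lambda(u)=\log(1+\eta e^u)$. Let $\tilde T$ have hazard $\lambda(\varepsilon c(t))/\Gamma'$ on $[0,\Gamma')$, stop at $\Gamma'$ at the latest, and set $T=\lceil\tilde T\rceil$.

*Privacy.* Of two neighboring arrays, one has the differing vote no later than the other. Its count $c(t)$ is larger by $0$ or $1$ at every $t$. Since $0\le\lambda'\le\min\{1,\lambda\}$, its log hazard and its cumulative hazard are each larger by an amount in $[0,\varepsilon]$. The log density is the difference of these two quantities, so it changes by at most $\varepsilon$. The same bound holds for the log of the final atom.

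*Run length.* Since $\lambda(0)\le\eta$, Lemma 2 gives $\mathbf E_\infty T\ge(1-1/N)(1-\eta/2)\Gamma'\ge\gamma$.

*Delay.* Condition on $\mathcal F_\tau$ and on $T>\tau$. This does not alter the law of the future data. With probability at least $1-1/N$, the hazard is at least $\lambda(m\varepsilon)/\Gamma'$ from time $\tau+n_0$ on. The conditional delay is therefore at most $1+n_0+\Gamma'/\lambda(m\varepsilon)+\Gamma'/N$. ∎

**Theorem 6 (Optimal WADD).** For every set $A$ of size $m$,
$$\inf_{T\in\mathcal C}\mathrm{WADD}^A(T)=1+(\gamma-1)e^{-m\varepsilon}.$$
One sequence of procedures approaches the infimum for all $A$ simultaneously.

*Proof.* The lower bound follows from $\mathrm{WADD}^A(T)\ge\mathbf E_0^AT$ and Lemma 1 with $\psi(T)=T-1$.

For the upper bound, fix an integer $q\ge4\gamma$ and let $M$ be a large integer. Set
$$N=M^q,\qquad\varepsilon'=\varepsilon+\log(1-1/M)>0,\qquad p=\frac{\gamma-1}{q(M-1)(1-1/N)}\le\frac1M .$$
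Define $T\le M^q$ by
$$\mathbf P(T>t\mid\mathbf x)=s_j:=p\,M^{-j}e^{-\varepsilon'c(M^j)}\qquad\text{for }M^j\le t<M^{j+1},\ \ 0\le j<q .$$

*Privacy.* Put $s_{-1}=1$ and $s_q=0$. Then $s_j\le s_{j-1}/M$ for $0\le j\le q$. So $\mathbf P(T=M^j\mid\mathbf x)=s_{j-1}-s_j$ lies between $(1-1/M)s_{j-1}$ and $s_{j-1}$. Between neighbors it changes by a factor of at most $e^{\varepsilon'}/(1-1/M)=e^\varepsilon$.

*Run length.* Block $j$ contributes $(M-1)p\,e^{-\varepsilon'c(M^j)}$ to $\sum_{t\ge1}\mathbf P(T>t\mid\mathbf x)$. By Lemma 2, $\mathbf E_\infty T\ge1+(1-1/N)q(M-1)p=\gamma$.

*Delay.* For large $M$ we have $n_0\le M-1$. Then, for any $\tau$, at most two blocks satisfy both $M^{j+1}>\tau$ and $M^j<\tau+n_0$. Earlier blocks do not contribute to the delay. In later blocks, $c(M^j)\ge m$ with conditional probability at least $1-1/N$. Therefore
$$\mathrm{WADD}^A(T)\le1+\frac{\gamma-1}{1-1/N}\Big(\frac2q+e^{-m\varepsilon'}+\frac1N\Big).$$
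Let $M\to\infty$ and then $q\to\infty$. ∎

**Remark 1 (Choice of criterion).** The procedures in Theorem 6 raise a false alarm at time $1$ with probability tending to one. WADD rewards this because it counts an earlier false alarm as zero delay. For randomized procedures, the delay should therefore be conditioned on survival, as in CADD and LADD. Theorem 2 shows that DP-VOTE-CUSUM does not use early false alarms in this way.

## IV. Numerical Results

The lower bounds are nonasymptotic and do not involve the distributions, so they can be evaluated directly. No simulation is used. The table takes the parameters of the experiments in [1], with all streams affected, and gives the smallest possible delay as a fraction of $\gamma$, rounded down.

| Setting | CADD$/\gamma\ \ge$ | LADD$/\gamma\ \ge$ | WADD$/\gamma\ \ge$ |
|---|---|---|---|
| $m=5,\ \varepsilon=0.4$ | $0.18$ | $0.33$ | $0.13$ |
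| $m=9,\ \varepsilon=1$ | $0.0055$ | $0.10$ | $0.00012$ |

For example, take $\gamma=10^6$ and $\varepsilon=1$. A Pollak delay of $100$ then requires at least $18$ affected devices. The same delay under LADD requires at least $9{,}999$. The constants in Theorem 3 are not optimized, and its additive term is large at moderate $\gamma$.

## V. Conclusion

When the alarm must hide entire streams, the optimal Pollak delay is $\gamma e^{-m\varepsilon/2}$ up to a universal constant and a polylogarithmic additive term. The two readings of Lorden's criterion give $\gamma/(1+m\varepsilon)$ and $\gamma e^{-m\varepsilon}$ instead.

Three questions remain open. We have not found the exact constant in Corollary 1. We do not know whether the factor $O(1+m\varepsilon)$ lost by the adaptive version is necessary when $m$ is unknown. Finally, above the threshold our bound is polylogarithmic, and we have not determined the exact order of the delay there.
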